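# Discretionary Rebates Can Lower the Adoption of New Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Bose (2025) study a policymaker who commits to one rebate and a monopolist who then prices a new product under logit adoption dynamics. We ask what happens when the policymaker keeps her objective but chooses the rebate anew in every period. For any strength of peer effects and every sufficiently long horizon, all pure subgame-perfect equilibria of this undiscounted game share one path. If her weight $\beta$ on spending is above an explicit threshold, she pays no rebates. If it is below the threshold, she pays rebates, yet cumulative adoption after every period, including the last, is strictly lower than with no rebates at all. In the long-horizon limit, the final number of non-adopters is multiplied by an explicit factor, which is $\exp((1+o(1))\beta^{-1/2})$ as $\beta\to0$. Without peer effects, we solve the game for every horizon and show that, for small $\beta$, rebates turn from raising to lowering final adoption at horizons of order $\beta^{-2}$.

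## 1 Introduction

Diffusion models in the tradition of Bass (1969) explain the sales of a new product through the influence of past buyers on future ones. Once price enters such a model, it can guide both pricing and subsidy design; see Kalish and Lilien (1983) and Cosguner and Seetharaman (2022). Wang and Bose (2025) propose a discrete-time version with a logit adoption rate. They use it in a Stackelberg game where a policymaker, who values final adoption and dislikes spending, announces a rebate and a monopolist responds with prices. For one period, they prove that the optimal rebate is unique and raises adoption whenever it is positive. For several periods, they hold the rebate fixed and study the game numerically.

Holding the rebate fixed gives the policymaker the power to commit. Their one-period game has a second natural extension, in which it is played again in each period. Do rebates still raise adoption when the policymaker can revise them? One might expect so, since she is forward-looking, may always offer nothing, and has no reason to pay except to raise final adoption. We show that over long horizons the opposite holds.

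That discretion can hurt a policymaker is an old idea (Kydland and Prescott 1977). Related effects include the Samaritan's dilemma of Buchanan (1975), the disadvantageous oil tariffs of Maskin and Newbery (1990), and the green paradox of Sinn (2008). Langer and Lemoine (2018) study how consumers' anticipation shapes efficient adoption subsidies.

Two papers are closest to ours. Chemama et al. (2019) compare committed and flexible subsidies in a two-period game with a strategic supplier. They find flexibility more expensive on average, unless demand has significant negative correlation over time. Sadana and Zaccour (2024) give sufficient conditions for a feedback Stackelberg equilibrium between a firm and a government that seeks to meet an adoption target at least cost. Our conclusion concerns adoption itself: the policymaker spends money and obtains fewer adopters than if she had no program. We know of no earlier result of this kind for a diffusion model.

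In Section 2, we formulate the game. In Section 3, we solve it without peer effects and identify why rebates backfire. Section 4 contains the main theorem, which allows arbitrary peer effects, and Section 5 measures the size of the effect. Our contributions are the following.

- For all parameters and sufficiently long horizons, we prove that all pure subgame-perfect equilibria share one path. We assume neither Markov strategies nor smooth value functions.
- For these horizons, we find the threshold on the spending weight below which rebates are paid. Below it, we prove that cumulative adoption falls at every date.
- For small spending weights, we determine the size of the long-horizon loss. Without peer effects, we also determine the order of the horizon at which the loss appears and the limiting shape of the adoption path.

## 2 The Adoption Model and the Rebate Game

Fix $p\in\mathbb R$, a peer-effect coefficient $q\ge0$, a unit cost $C\ge0$, a weight $\beta>0$, and an initial fraction of adopters $F_0\in[0,1)$. In each period $t=0,\dots,T-1$, the policymaker announces a rebate $r_t\ge0$. The firm then sets a price $\pi_t\in[0,\infty]$, where $\pi_t=\infty$ means no sales and no profit. As in Wang and Bose (2025), adoption evolves by

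$$F_{t+1}=F_t+(1-F_t)\frac{e^{p+qF_t-\pi_t+r_t}}{1+e^{p+qF_t-\pi_t+r_t}}. \tag{1}$$

The firm and the policymaker maximize, respectively,

$$\sum_{t=0}^{T-1}(\pi_t-C)(F_{t+1}-F_t)\qquad\text{and}\qquad\sum_{t=0}^{T-1}(1-\beta r_t)(F_{t+1}-F_t).$$

With a constant rebate these are the objectives of Wang and Bose. All past actions are observed. An *equilibrium* is a subgame-perfect equilibrium in pure strategies, which may depend on the whole history.

Our benchmark is the monopolist's pricing problem $\mathcal P$, in which $r_t\equiv0$. We mark its optimal path by a circle, as in $F_t^\circ$. Throughout, $W$ is the principal branch of the Lambert function, and

$$a:=p+q-C-1,\qquad\theta:=1/\beta.$$

### 2.1 Towards Solving the Game

Consider a subgame with $k$ periods left and a fraction $s=1-F\in(0,1]$ of non-adopters. As is common in logit pricing (Li and Huh 2011), we describe the firm's move by its sales $x$. The next state is $y=s-x$, and the odds of adoption are $B=x/y$. By (1),

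$$\pi-C=a+1+r-qs-\ln B. \tag{2}$$

Let $J$ be the firm's remaining profit plus $qs^2/2$. Let $L$ be the remaining rebate payments plus $\theta(1-F_T)$. The firm maximizes $J$, and the policymaker minimizes her loss $L$. With no periods left, these equal $J_0(s)=qs^2/2$ and $L_0(s)=\theta s$.

The current period adds $rx$ to the next period's $L$. Since $2sx=s^2-y^2+x^2$, it adds $rx+H(s,x)$ to the next period's $J$, where

$$H(s,x):=x(a+1-\ln B)-qx^2/2,\qquad H(s,0):=0.$$

We first record existence and two bounds. The proof is in Appendix A.

**Proposition 1.** *An equilibrium exists. Let $D_k:=\theta+|a+1|+\ln(k+1)$ and $\bar r_k:=|p-C|+2D_k$. In every equilibrium of a subgame with $k$ periods left, the firm's remaining profit is at most $D_k$ and the first rebate is at most $\bar r_k$.*

We will repeatedly use the following calculation. Suppose the continuation values are functions $J(y)\in\mathcal C^2$ and $L(y)\in\mathcal C^1$, with $J'$ bounded. The firm's objective $rx+H(s,x)+J(y)$ has $x$-derivative $r-\hat r$, where

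$$\hat r:=\ln B+B+qx-a+J'(y),\qquad x\frac{\partial\hat r}{\partial x}=(1+B)^2+x\big(q-J''(y)\big). \tag{3}$$

If the last expression is always positive, then $\hat r$ is an increasing bijection from $(0,s)$ to $\mathbb R$. The firm's unique maximizer then solves $\hat r=r$, and by (2) its price is

$$\pi=C+1+B+J'(y)-qy. \tag{4}$$

Provided this price is non-negative, the policymaker in effect chooses $x$ subject to $\hat r\ge0$. Her loss $\hat rx+L(y)$ has $x$-derivative

$$M:=\hat r+(1+B)^2+x\big(q-J''(y)\big)-L'(y). \tag{5}$$

## 3 The Game Without Peer Effects

Set $v_0=0$ and $\ell_0=\theta$. For $k\ge1$, define $b_k>0$, $\rho_k$, $v_k$ and $\ell_k$ by

$$\begin{aligned}\ln b_k+b_k&=a+\rho_k-v_{k-1},&\qquad\rho_k&=\big[\ell_{k-1}-(1+b_k)^2\big]_+,\\ v_k&=v_{k-1}+b_k,&\ell_k&=\frac{\ell_{k-1}+\rho_kb_k}{1+b_k}.\end{aligned} \tag{6}$$

The first line has a unique solution, because $\ln b+b-[\ell_{k-1}-(1+b)^2]_+$ increases strictly from $-\infty$ to $\infty$.

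Let $b_k^\circ$ and $v_k^\circ$ be the sequences obtained by forcing $\rho_k\equiv0$. They also arise from (6) with $\beta=1$, since then $\ell_k\le1$ throughout. Put

$$P_k:=\prod_{i=1}^k(1+b_i),\qquad P_k^\circ:=\prod_{i=1}^k(1+b_i^\circ).$$

All these sequences depend only on $a$ and $\beta$, and we will use them for $q>0$ as well.

**Theorem 1.** *If $q=0$, the equilibrium is unique for every $T$. With $k$ periods left, the rebate is $\rho_k$, the price is $C+1+v_k$, and the odds of adoption are $b_k$. Moreover,*

$$\frac{1-F_t}{1-F_0}=\frac{P_{T-t}}{P_T},\qquad\frac{1-F_t^\circ}{1-F_0}=\frac{P_{T-t}^\circ}{P_T^\circ}.$$

*Proof.* Suppose the continuation values are $v_{k-1}y$ and $\ell_{k-1}y$, as they are for $k=1$. Then

$$\hat r=\ln B+B-a+v_{k-1},\qquad M=\hat r+(1+B)^2-\ell_{k-1}.$$

Both increase strictly in $B$ from $-\infty$ to $\infty$, and the price (4) is positive. The policymaker therefore selects the larger of their two zeros, which is $b_k$, and pays $\rho_k$.

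The firm's value is $s\,[\,b_k(1+b_k+v_{k-1})+v_{k-1}]/(1+b_k)=v_ks$, and the loss is $\ell_ks$. This completes the induction. The state is divided by $1+b_k$ in this period, which gives the first formula. The same induction with $r=0$ gives the second. ∎

Table 1 evaluates (6) in a five-period example. A rebate is paid in every period, and adoption stays below the benchmark throughout.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Rebate $r_t$ | 0.020 | 0.183 | 0.383 | 0.603 | 0.626 |
| Adoption $F_{t+1}$ | 0.1769 | 0.3733 | 0.5889 | 0.8045 | 0.9556 |
| Benchmark $F^\circ_{t+1}$ | 0.2264 | 0.4443 | 0.6484 | 0.8274 | 0.9560 |

*Table 1: Equilibrium for $p-C=5$, $q=0$, $\beta=0.05$, $F_0=0$ and $T=5$.*

### 3.1 Why Late Rebates Backfire

Let $K$ be the largest index with $\rho_K>0$, with $K=0$ if there is none. Define

$$\phi(b):=b-\ln(1+b),\qquad\beta^\star:=\Big(\min_{k\ge1}\,(1+b_k^\circ)P_k^\circ\Big)^{-1}<1.$$

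**Proposition 2.** *For every $a\in\mathbb R$ and $\beta>0$, the following hold.*

*(a) $K$ is finite, $v_k\to\infty$, $\ell_k\downarrow0$, $kb_k\to1$, and $P_k/k\to\exp\big(a-\sum_{i\ge1}\phi(b_i)\big)>0$.*

*(b) $K\ge1$ if and only if $\beta<\beta^\star$.*

*(c) If $\beta<\beta^\star$, then for every $j\ge0$,*

$$v_j+\sum_{k>j}\phi(b_k)>v_j^\circ+\sum_{k>j}\phi(b_k^\circ). \tag{7}$$

*Proof.* (a) Let $\omega(v):=W(e^{a-v})$, which is positive and strictly decreasing. By (6), $b_k\ge\omega(v_{k-1})$, with equality exactly when $\rho_k=0$. Hence $v_k\to\infty$, and so $\sum_kb_k/(1+b_k)=\infty$. Also $\ell_k>0$, and

$$\ell_{k-1}-\ell_k=(\ell_{k-1}-\rho_k)\frac{b_k}{1+b_k}\ge\min\{\ell_{k-1},1\}\frac{b_k}{1+b_k}.$$

Thus $\ell_k\downarrow0$ and $K<\infty$. For $k>K$, we have $b_k=e^{a-v_k}\to0$ and $b_{k+1}e^{b_{k+1}}=b_k$. Therefore

$$\frac1{b_{k+1}}-\frac1{b_k}=\frac{1-e^{-b_{k+1}}}{b_{k+1}},\qquad b_kP_k=\exp\Big(a-\sum_{i\le k}\phi(b_i)\Big). \tag{8}$$

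The first identity gives $kb_k\to1$. Since $0\le\phi(b)\le b^2/2$, the second gives the limit of $P_k/k$. Taking $\beta=1$ shows that $P_k^\circ\to\infty$, so the minimum defining $\beta^\star$ is attained.

(b) As long as no rebate has occurred in (6), $\ell_{k-1}=\theta/P^\circ_{k-1}$. All rebates therefore vanish exactly when $\theta/P_{k-1}^\circ\le(1+b_k^\circ)^2$ for every $k$. This is the condition $\beta\ge\beta^\star$.

(c) Given $v\in\mathbb R$, set $w_0=v$ and $w_{i+1}=w_i+\omega(w_i)$. Define

$$G(v):=\sum_{i\ge0}\phi(\omega(w_i)),$$

which is finite by the argument in (a). Since $\omega'=-\omega/(1+\omega)$, the derivatives

$$d_i:=\frac{dw_i}{dv}=\prod_{h<i}\frac1{1+\omega(w_h)}$$

are positive and decrease from $d_0=1$. The $i$th term of $G$ has derivative $-\phi'(\omega(w_i))(d_i-d_{i+1})$. Because $\phi'(b)=b/(1+b)$ is increasing, every partial sum has derivative at least $-\phi'(\omega(v))$. Integrating and passing to the limit gives

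$$G(v')-G(v)\ge-\phi'(\omega(v))\,(v'-v)\qquad\text{for }v'\ge v.$$

In particular, $v+G(v)$ is strictly increasing. Next, write $\omega=\omega(v)$ and note that $G(v)=\phi(\omega)+G(v+\omega)$. For $b>\omega$, convexity of $\phi$ gives

$$\phi(b)+G(v+b)-G(v)\ge\big[\phi'(\omega)-\phi'(\omega(v+\omega))\big](b-\omega)>0. \tag{9}$$

For $j\ge K$, we have $\sum_{k>j}\phi(b_k)=G(v_j)$. Backward induction with (9) gives $\sum_{k>j}\phi(b_k)>G(v_j)$ for $j<K$.

Since $v+\omega(v)$ is strictly increasing, we also have $v_j\ge v_j^\circ$, strictly for $j\ge K$. The right side of (7) equals $v_j^\circ+G(v_j^\circ)$, so (7) holds for every $j$. ∎

The proof exposes the mechanism. Final adoption is governed by

$$\ln P_T=\sum_{k\le T}b_k-\sum_{k\le T}\phi(b_k).$$

The first sum is $a+\ln T+o(1)$ with or without rebates. A firm that expects late rebates keeps customers for them, and it lowers the early odds by as much in total as the late odds rise. The odds are thereby concentrated in fewer periods. Since $\ln(1+b)$ is concave, this loses adopters.

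## 4 The Game with Peer Effects

For $q>0$ the values are no longer linear in the state. The recursion (6) nevertheless governs the game over long horizons. Our main result is proved in Appendix B.

**Theorem 2.** *Fix $p\in\mathbb R$, $q\ge0$, $C\ge0$ and $\beta>0$. There exist $N$ and $T_0$ such that the following hold for all $T\ge T_0$ and $F_0\in[0,1)$.*

*(a) All equilibria have the same path, and on it $r_t=0$ for $t<T-N$. The optimal path of $\mathcal P$ is also unique.*

*(b) If $\beta>\beta^\star$, no rebate is paid and $F_t=F_t^\circ$ for all $t$.*

*(c) If $\beta<\beta^\star$, a positive amount is paid in rebates and*

$$F_t<F_t^\circ\qquad\text{for every }t=1,\dots,T.$$

*Moreover, as $T\to\infty$, uniformly in $F_0$, we have $r_{T-k}\to\rho_k$ for each $k\ge1$ and*

$$\frac{1-F_T}{1-F_T^\circ}\to\Gamma:=\exp\sum_{k\ge1}\big(\phi(b_k)-\phi(b_k^\circ)\big).$$

*The factor $\Gamma$ exceeds one if and only if $\beta<\beta^\star$.*

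In case (c), the policymaker does worse on both parts of her objective than if rebates were forbidden. Each rebate is worthwhile when she offers it, because the sales lost in anticipation of it are already sunk.

The term $k=1$ in the definition of $\beta^\star$ shows that case (c) applies whenever

$$\beta<\big(1+W(e^{p+q-C-1})\big)^{-2}.$$

This is the threshold $\beta_0$ of Wang and Bose (2025, Theorem 3), evaluated at full adoption. Thus, in this range, rebates raise adoption in their one-period game from every $F_0<1$, and they lower it when that game is repeated long enough.

The reversal comes from the lack of commitment. A committed rebate $r>0$ replaces $a$ by $a+r$ in $\mathcal P$. By (15) below, it changes the limit of $\ln[T(1-F_T)/(1-F_0)]$ from $G(0)-a$ to the smaller number $G(-r)-r-a$. It therefore raises final adoption for all large $T$.

The main difficulty in the proof lies off the equilibrium path, where we have no regularity for the continuation values. We solve the game near market saturation and bound the firm's payoff elsewhere by a piecewise linear penalty added to a smooth function. The solved region then grows by an amount of order $1/(k\ln k)$ at the $k$th step of backward induction. This series diverges, so the region eventually contains every state. The resulting $T_0$ is very large, and we do not try to optimize it.

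## 5 Equilibrium Rebate and Adoption Paths

For fixed parameters, both $1-F_T$ and $1-F_T^\circ$ are of order $1/T$, so the final gap is small in absolute terms. The ratio can be large. At the values $p=q=C=1$ and $\beta=0.01$ simulated by Wang and Bose, numerical evaluation of (6) gives $\Gamma>1000$.

The next result, proved in Appendix C, describes a policymaker who cares mostly about adoption. We write $f\asymp g$ when $f/g$ lies between two positive constants.

**Theorem 3.** *Fix $a$ and let $\beta$ be sufficiently small. The following hold with constants that depend only on $a$.*

*(a) We have $\rho_k>0$ exactly for $k\le K$, and*

$$\ln K=2\beta^{-1/2}+O(\beta^{-1/4}),\qquad\ln\Gamma=\beta^{-1/2}+O(\beta^{-1/4}).$$

*(b) Let $q=0$. For all $T\ge1/\beta$,*

$$\frac{1-F_T}{1-F_T^\circ}\asymp\beta\sqrt{\min\{T,K\}}.$$

*There are $c_1,c_2>0$ such that $F_T>F_T^\circ$ for $1\le T\le c_1\beta^{-2}$ and $F_T<F_T^\circ$ for $T\ge c_2\beta^{-2}$.*

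*(c) Let $q=0$, fix $\tau\in[0,1)$, and put $t=\lfloor\tau T\rfloor$. As $\beta\to0$ with $1/\beta\le T\le K$,*

$$\frac{1-F_t}{1-F_0}\to\sqrt{1-\tau},\qquad\frac{1-F_t^\circ}{1-F_0}\to1-\tau.$$

Part (a) applies for every $q$. It shows that the long-horizon factor $\Gamma$ grows without bound as the policymaker becomes more eager for adoption.

In the range of part (c), a rebate is paid in every period and the delay is large in absolute terms. Starting from $F_0=0$, adoption at mid-horizon tends to $1-1/\sqrt2\approx29\%$ with rebates and to $50\%$ without them.

## 6 Conclusions

We removed commitment from the rebate game of Wang and Bose and found that its one-period conclusion reverses over long horizons. For any strength of peer effects and any spending weight below an explicit threshold, the policymaker pays rebates and lowers adoption at every date.

Several questions remain. Our finite-horizon estimates require $q=0$, and a practical bound on $T_0$ for $q>0$ would be valuable. At the single value $\beta=\beta^\star$ with $q>0$, we proved uniqueness of the path and $\Gamma=1$, but did not order $F_t$ and $F_t^\circ$. Finally, the model has myopic consumers, one firm and no discounting. Relaxing any of these would change the firm's incentive to wait.

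## Appendix A: Proof of Proposition 1

Consider any play of a subgame with $k$ periods left and initial state $s$, with sales $x_1,\dots,x_k$. The odds in each period are at least $x_i/s$. By (2), profit minus rebate payments is at most

$$\sum_ix_i\big(a+1-\ln(x_i/s)\big)\le s\big(|a+1|+\ln(k+1)\big)=s(D_k-\theta). \tag{10}$$

Here we used that a distribution on $k+1$ points has entropy at most $\ln(k+1)$.

The policymaker can secure $L\le\theta s$ by never offering a rebate. Equilibrium payments are therefore at most $\theta s$, and profit is at most $sD_k$.

After a first rebate $r>\bar r_k$, the firm can charge $p+qF+r>C+2D_k$, sell $s/2$, and then stop selling. Any best response thus earns more than $sD_k$. By (10), payments then exceed $\theta s$, so this rebate is not optimal.

For existence we use the following case of Harris (1985): a finite-horizon, two-player game of perfect information, with history-independent compact metric action sets and continuous payoffs, has a pure subgame-perfect equilibrium. It applies to our game with rebates capped at $\bar r_k$. It also applies to each capped continuation that begins with the firm's response to an arbitrary rebate.

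Follow an equilibrium of the capped game, and after each rebate that exceeds its cap, switch to an equilibrium of the capped continuation. The firm best responds everywhere, because the policymaker's strategy respects the caps. A one-period deviation of the policymaker within the cap is unprofitable by construction. A deviation above the cap gives $L>\theta s$ and is also unprofitable. Since the horizon is finite, this profile is an equilibrium. ∎

## Appendix B: Proof of Theorem 2

By Proposition 2(a), choose $N\ge\max\{K,2\}$ with $v_N\ge q+1$ and $\ell_N\le1/4$. All constants below depend only on $p,q,C,\beta$.

**Step 1: Solving the last $N$ periods near saturation.**

We claim that there is $\varepsilon\in(0,1]$ with the following property. For $k\le N$ and $0<s\le\varepsilon$, all equilibria of the $k$-period subgame have the same path. Its values $J_k(s)$ and $L_k(s)$ extend analytically to a neighborhood of $[0,\varepsilon]$, with

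$$J_k(0)=L_k(0)=0,\qquad J_k'(0)=v_k,\qquad L_k'(0)=\ell_k.$$

For $k\ge1$, its first odds and first rebate tend to $b_k$ and $\rho_k$ as $s\to0$.

The claim holds for $k=0$. Assume it for $k-1$. Regard $\hat r$ and $M$ as functions of $(B,s)$ through $x=sB/(1+B)$ and $y=s/(1+B)$. Since $|\partial x/\partial B|\le s$, we have, uniformly in $B>0$,

$$\frac{\partial\hat r}{\partial B}=\frac1B+1+O(s),\qquad\frac{\partial M}{\partial B}=\frac1B+3+2B+O(s).$$

After shrinking $\varepsilon$, both functions increase strictly from $-\infty$ to $\infty$, and the price (4) is positive. The firm's best response is then unique, and the policymaker selects the larger of the two zeros.

By the analytic implicit function theorem, both zeros are analytic near $s=0$. Their difference either vanishes identically or has one sign for small $s>0$. After shrinking $\varepsilon$ again, their maximum therefore agrees with one of them throughout $[0,\varepsilon]$.

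Hence the odds, the rebate and both values extend analytically. At $s=0$, the functions $\hat r$ and $M$ are those in the proof of Theorem 1, and the computation there gives the stated limits and derivatives. This proves the claim.

**Step 2: Constructing a smooth comparison problem.**

Extend $L_N$ affinely beyond $\varepsilon$. Extend $J_N$ to a $\mathcal C^2$ function by letting $J_N''$ go linearly to zero on $[\varepsilon,2\varepsilon]$ and vanish afterwards. If $\varepsilon$ is small enough, then for $k=N$ and all $s>0$,

$$J_k'\text{ is bounded},\qquad J_k'(s)\ge q,\qquad sJ_k''(s)\le\tfrac12,\qquad0\le L_k'(s)\le\tfrac12. \tag{11}$$

These extensions need not be equilibrium values. For $k>N$ and $r\in\mathbb R$, define recursively

$$Q_k(s,r):=\max_{0\le x<s}\big\{rx+H(s,x)+J_{k-1}(s-x)\big\},$$

with maximizer $\xi_k(s,r)$, and set

$$\Lambda_k(s,r):=r\xi_k+L_{k-1}(s-\xi_k),\qquad J_k:=Q_k(\cdot,0),\qquad L_k:=\Lambda_k(\cdot,0).$$

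Assume (11) for $k-1$. Then (3) gives $x\,\partial\hat r/\partial x\ge(1+B)^2-B/2\ge1$. This has three consequences.

1. The maximizer is unique, and $0<\partial\ln\xi_k/\partial r\le1$.
2. For $s\le1$, its price (4) is positive.
3. By (5), $M\ge r+\frac12$, so $\Lambda_k(s,r)$ increases strictly in $r\ge0$.

We now prove (11) for $k$. At $r=0$, the first-order condition

$$\ln B+B+qBy=a-J_{k-1}'(y)$$

defines $B$ as a bounded $\mathcal C^1$ function of $y$. Put $z:=yJ_{k-1}''(y)\le\frac12$. Differentiating this condition and $s=y(1+B)$ gives

$$\eta:=-\frac yB\frac{dB}{dy}=\frac{z+qx}{1+B+qx}<1,\qquad\frac{ds}{dy}=1+B-B\eta>1.$$

Since $L_k(s)=L_{k-1}(y)$, the bound on $L_k'$ follows. The envelope theorem gives $J_k'(s)=J_{k-1}'(y)+B$, which is bounded and at least $q$. Differentiating once more,

$$sJ_k''(s)=\frac{(1+B)(z-B\eta)}{1+B-B\eta}=z-\frac{B\eta(1+B-z)}{1+B-B\eta}.$$

If $\eta\ge0$, this is at most $z$. If $\eta<0$, then $z<0$ and $B|\eta|\le|z|$, so it is at most zero. Thus (11) holds for all $k\ge N$.

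Now follow the maximizers with $r=0$ from any state in $(0,1]$. Write $s_k$, $x_k$ and $B_k$ for the state, sales and odds with $k$ periods left, and put $u_k:=J_k'(s_k)$. For $k>N$,

$$\ln B_k+\frac{qs_kB_k}{1+B_k}=a-u_k,\qquad u_{k-1}=u_k-B_k,\qquad s_{k-1}=\frac{s_k}{1+B_k}. \tag{12}$$

Consequently,

$$e^{u_k}-e^{u_{k-1}}=e^{a-qx_k}\,\frac{1-e^{-B_k}}{B_k}. \tag{13}$$

We have $x_k\le1$, and $B_k\le e^a$ because $u_k\ge0$. The right side of (13) therefore lies between two positive constants. Since $u_N$ is bounded, $e^{u_k}\asymp k$ and $B_k\asymp1/k$, uniformly over these paths.

Finally, $\partial Q_k/\partial r=\xi_k$, and consequence 1 gives $\xi_k(s,r)\ge e^r\xi_k(s,0)$ for $r\le0$. Hence there is $\delta>0$ such that

$$J_k(s)-Q_k(s,-1)\ge(1-e^{-1})\,\xi_k(s,0)\ge\frac{\delta s}k\qquad(k>N,\ 0<s\le1). \tag{14}$$

**Step 3: Proving that every equilibrium follows the comparison path.**

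Let $\mu_k:=A\ln k$. Choose $A$ so large that $\mu_k\ge\bar r_k+1$ for all $k\ge N$ and $\mu_N\varepsilon/2\ge D_N+q/2$. Define

$$\sigma_N:=\frac\varepsilon2,\qquad\sigma_k:=\sigma_{k-1}+\frac{\delta\varepsilon}{2k\mu_k}.$$

Let $\mathcal S_k$ be the following claim about every equilibrium of the $k$-period subgame from every $s\in(0,1]$.

- (i) The firm's value is at most $\bar J:=J_k(s)+\mu_k(s-\sigma_k)_+$.
- (ii) If $s\le\sigma_k$, the two values are $J_k(s)$ and $L_k(s)$. If also $k>N$, the first rebate is zero, and the firm's unique best response is $\xi_k(s,0)$, which leaves $y\le\sigma_{k-1}$.

The claim $\mathcal S_N$ follows from Step 1 when $s\le\varepsilon$. When $s>\varepsilon$, it follows from Proposition 1, the choice of $A$, and $J_N\ge0$.

Assume $\mathcal S_{k-1}$. Fix a state $s$, an equilibrium, and any rebate $r\in[0,\bar r_k]$. Call a response *slow* if $y>\sigma_{k-1}$, which requires $s>\varepsilon/2$. By (i) for $k-1$, a slow response gives the firm at most

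$$\begin{aligned}&rx+H(s,x)+J_{k-1}(y)+\mu_k(y-\sigma_{k-1})\\&\quad=(r-\mu_k)x+H(s,x)+J_{k-1}(y)+\mu_k(s-\sigma_{k-1})\\&\quad\le Q_k(s,-1)+\mu_k(s-\sigma_{k-1})\\&\quad<J_k(s)+\mu_k(s-\sigma_k)\le\bar J.\end{aligned}$$

The strict inequality uses (14) and $s>\varepsilon/2$. By (ii) for $k-1$, any other response gives exactly $rx+H(s,x)+J_{k-1}(y)\le Q_k(s,r)$. The firm's value after $r$ is therefore at most $\max\{\bar J,Q_k(s,r)\}$.

Suppose that $Q_k(s,r)\ge\bar J$. Then $\xi_k(s,r)$ is not slow, since otherwise the display would give $Q_k(s,r)<\bar J$. It is feasible by consequence 2. We obtain:

> (∗) If $r\in[0,\bar r_k]$ and $Q_k(s,r)\ge\bar J$, then $\xi_k(s,r)$ is the firm's unique best response, it is not slow, and the policymaker's loss is $\Lambda_k(s,r)$.

By Proposition 1, the equilibrium rebate $r^\star$ is at most $\bar r_k$. If (i) failed, we would have $Q_k(s,r^\star)>\bar J\ge Q_k(s,0)$, and so $r^\star>0$. By continuity of $Q_k$, statement (∗) would apply both to $r^\star$ and to a slightly smaller rebate. The smaller rebate would give a smaller loss by consequence 3, a contradiction. This proves (i).

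If $s\le\sigma_k$, then $\bar J=Q_k(s,0)$, so (∗) applies to every $r\in[0,\bar r_k]$. Consequence 3 gives $r^\star=0$, and (ii) follows.

Thus $\mathcal S_k$ holds for all $k\ge N$. Since $\sum_k1/(k\ln k)=\infty$, we have $\sigma_T\ge1$ for all large $T$. For such $T$ and any $F_0$, every equilibrium follows the comparison path without rebates until $N$ periods remain. It reaches a state $s_N\le\varepsilon/2$ and continues as in Step 1. This proves the first sentence of (a). The firm's best response is unique at every node of this path.

**Step 4: Taking the long-horizon limit.**

Index the equilibrium path by periods left, so that $s_k=1-F_{T-k}$. All limits below are as $T\to\infty$ and are uniform in $F_0$.

Since $B_k\asymp1/k$ for $k>N$, we have $s_k\to0$ for every fixed $k$. By Step 1, $u_N\to v_N$, and for $k\le N$ the odds and rebates tend to $b_k$ and $\rho_k$. Induction with (12) then gives $B_k\to b_k$ for every fixed $k>N$, where $\rho_k=0$.

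Because $x_k\le B_k=O(1/k)$, the right side of (13) is $e^a(1+O(1/k))$. Hence $u_T=a+\ln T+o(1)$, and

$$\sum_{k=1}^TB_k=u_T-u_N+\sum_{k=1}^NB_k=a+\ln T+o(1).$$

Now $\ln(s_j/s_T)=\sum_{k=j+1}^T(\phi(B_k)-B_k)$, and $\phi(B_k)=O(k^{-2})$. Dominated convergence gives, for each fixed $j\ge0$,

$$\ln\frac{T\,(1-F_{T-j})}{1-F_0}\to v_j-a+\sum_{k>j}\phi(b_k). \tag{15}$$

**Step 5: Identifying the benchmark.**

Suppose $\beta>\beta^\star$. Then $\ell_{k-1}<(1+b_k)^2$ for every $k$. In Step 1, $M$ is therefore positive at the zero of $\hat r$ when $s=0$, and hence when $s$ is small. For large $T$, no rebate is paid on the equilibrium path.

Let $\pi'$ be any other price path. By charging $\pi'_t+r_t$, the firm reproduces the sales of $\pi'$ whatever the rebates are. It then earns at least the profit of $\pi'$ in $\mathcal P$. This strategy first leaves the equilibrium path at a node where the best response is unique, so it earns strictly less than the equilibrium profit.

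The equilibrium path is therefore the unique optimal path of $\mathcal P$, which proves (b). Since $\mathcal P$ does not depend on $\beta$, applying this with $\beta=1>\beta^\star$ completes (a).

It also shows that the benchmark satisfies (15) with $v_j^\circ$ and $b_k^\circ$, and satisfies (12) for all $k$ beyond some fixed $N^\circ$. Taking $j=0$ in (15) gives the limit $\Gamma$. By Proposition 2, $\Gamma>1$ exactly when $\beta<\beta^\star$.

**Step 6: Comparing adoption at every date.**

Let $\beta<\beta^\star$. For large $T$ a rebate is paid, because $r_{T-K}\to\rho_K>0$ and sales are positive. Put $n:=\max\{N,N^\circ\}$. By (7) and (15), for all large $T$,

$$s_j>s_j^\circ\qquad(0\le j\le n).$$

Both paths satisfy (12) for $n<k\le T$, and $s_T=s_T^\circ$. In (12), $B_k$ is strictly decreasing in $u_k$ and non-increasing in $s_k$. Hence the pair of inequalities $s_k\le s_k^\circ$, $u_k\le u_k^\circ$ passes from $k$ to $k-1$. Since $s_n>s_n^\circ$, we must have $u_T>u_T^\circ$.

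Likewise, $s_k\ge s_k^\circ$ and $u_k>u_k^\circ$ imply $B_k<B_k^\circ$, and therefore $s_{k-1}>s_{k-1}^\circ$ and $u_{k-1}>u_{k-1}^\circ$. So $s_j>s_j^\circ$ for $n\le j<T$ as well. This proves (c). ∎

## Appendix C: Proof of Theorem 3

All constants depend only on $a$, and $\theta$ is large.

**Step 1: Reducing to one variable.**

If $\rho_k>0$, then (6) gives $\ell_k=\rho_k+1+b_k$. Also, in every case, $\rho_{k+1}-\rho_k=\ln b_{k+1}+b_{k+1}-\ln b_k$. Given $\rho_k>0$, the equation $\rho_{k+1}=\ell_k-(1+b_{k+1})^2$ is therefore equivalent to $b_{k+1}=g(b_k)$, where $g$ is defined by

$$\ln g(b)+3g(b)+g(b)^2=\ln b+b.$$

The function $g$ is continuous and increasing, with $0<g(b)<b$. Its defining equation gives

$$g(b)=\sqrt b+O(1)\quad(b\ge1),\qquad\frac1{g(b)}-\frac1b=2+O(b)\quad(b\le1). \tag{16}$$

Let $\tilde b_1=\sqrt\theta+O(1)$ be the solution of $\ln b+b+(1+b)^2=a+\theta$, and set $\tilde b_{k+1}=g(\tilde b_k)$. Define

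$$\tilde v_k:=\sum_{i\le k}\tilde b_i,\qquad\tilde P_k:=\prod_{i\le k}(1+\tilde b_i),\qquad\tilde\rho_k:=\ln\tilde b_k+\tilde v_k-a.$$

By uniqueness in (6), these sequences agree with the actual ones before the first index at which $\tilde\rho_k\le0$. At that index the actual rebate is zero.

**Step 2: Estimating the sequence.**

Let $m$ be the first index with $\tilde b_m\le1$, so that $\tilde b_m>g(1)$. By (16) and continuity, $\sup_{b\ge1}g(b)/b<1$. The terms up to $m$ thus decrease at least geometrically, and

$$m=O(\ln\theta),\qquad\sum_{k<m}\tilde b_k^{-1/2}=O(1),\qquad\tilde v_m=\tilde b_1+O(\tilde b_2)=\sqrt\theta+O(\theta^{1/4}).$$

For $k<m$, (16) gives $2\ln(1+\tilde b_{k+1})=\ln(1+\tilde b_k)+O(\tilde b_k^{-1/2})$. Summing over these $k$ yields

$$\ln\tilde P_m=2\ln(1+\tilde b_1)+O(1)=\ln\theta+O(1).$$

On $(0,1]$, the function $1/g(b)-1/b$ lies between two positive constants. Hence $\tilde b_{m+j}\asymp1/j$ for $j\ge1$. Substituting this in (16) gives $1/\tilde b_{m+j}=2j+O(\ln(2j))$, and so

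$$\tilde b_{m+j}=\frac1{2j}+O\Big(\frac{\ln(2j)}{j^2}\Big). \tag{17}$$

The errors are summable. Therefore

$$\tilde P_{m+j}\asymp\theta\sqrt j,\qquad\tilde\rho_{m+j}=\tilde v_m-\tfrac12\ln j+O(1). \tag{18}$$

For $k\le m$, we have $\tilde\rho_k\ge\ln g(1)+\tilde b_1-a>0$. Let $K'+1$ be the first index at which $\tilde\rho_k\le0$. By (18), $\ln(K'-m)=2\tilde v_m+O(1)$, so

$$\ln K'=2\sqrt\theta+O(\theta^{1/4}).$$

**Step 3: Proving that $K=K'$.**

We know that $\rho_{K'+1}=0$. The first equation in (6) gives $\tilde b_{K'+1}\le b_{K'+1}\le b_{K'}\le1$. Hence $b_{K'+1}\asymp1/K'$.

Suppose $\rho_k=0$ and $b_k\le1$. Then $b':=\omega(v_k)$ satisfies $b'e^{b'}=b_k$, so $b'\le1$ and $e^{b'}\le2+b'$. It follows that

$$\ell_k=\frac{\ell_{k-1}}{1+b_k}\le1+b_k=1+b'e^{b'}\le(1+b')^2.$$

Thus $b_{k+1}=b'$ and $\rho_{k+1}=0$. By induction, $K=K'$.

**Step 4: Comparing with the benchmark.**

For $k>K$, the increments of $1/b_k$ in (8) lie in $[\frac12,1]$, so $b_k\asymp1/k$. The second identity in (8) then gives $b_kP_k\asymp b_{K+1}P_{K+1}$. Together with (18), this yields

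$$P_T\asymp\frac{\theta T}{\sqrt{\min\{T,K\}}}\qquad(T\ge2m).$$

By Proposition 2(a), $P_T^\circ\asymp T$. Therefore

$$\frac{P_T^\circ}{P_T}\asymp\beta\sqrt{\min\{T,K\}}\qquad(T\ge2m). \tag{19}$$

Proposition 2(a) also shows that the left side tends to $\Gamma$ as $T\to\infty$. So $\Gamma\asymp\beta\sqrt K$, which completes (a).

For $q=0$, Theorem 1 identifies the left side of (19) with $(1-F_T)/(1-F_T^\circ)$. Since $2m\le\theta$, the estimate in (b) follows. Since $\beta\sqrt K\to\infty$, (19) also gives both comparisons in (b) for $T\ge2m$. For $T<2m$, we have $P_T\ge1+b_1=\sqrt\theta+O(1)$ and $P_T^\circ=O(\ln\theta)$, so $F_T>F_T^\circ$.

For (c), $m/T\to0$, and (17) describes the actual odds because $T\le K$. Hence

$$\ln\frac{P_T}{P_{T-t}}=\frac12\ln\frac{T-m}{T-t-m}+o(1)\to-\frac12\ln(1-\tau).$$

Proposition 2(a) gives $P^\circ_{T-t}/P_T^\circ\to1-\tau$. Theorem 1 completes the proof. ∎
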